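# The Price of a Detour: Sharp Comparison Theorems for Parallel Transport Unfolding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel transport unfolding (PTU) estimates the geodesic distance $D$ between two points by developing a path between them into Euclidean space and measuring the chord $c$ of the result. Isomap uses the length $L$ of the path instead. We determine how much unfolding can gain when transport is exact, sectional curvatures lie in $[-\kappa,\kappa]$, and $L$ is below the injectivity radius. For every path in every dimension,
$$|c-D|\le \frac{\kappa L^2}{\pi^2}\,(L-D),$$
and the factor is optimal. For $\kappa L^2<\pi^2$ and $0<c<L$, we also find the exact range of $D$ given $L$ and $c$. Its ends are obtained by rolling Euler's buckled column onto the sphere and the hyperbolic plane. This holds for all such paths on surfaces, and in higher dimensions when the lower end exceeds $0.457L$. An example shows that some restriction is needed there. On surfaces, when the lower end is positive, half the width of the range is the exact minimax error of estimators that see a neighborhood of the path. PTU is within a factor two of this limit, and reaches it asymptotically as $\kappa\to0$.

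## 1 Introduction

Data rarely cover the manifold they come from. When the geodesic between two samples crosses a void, every path through the data makes a detour, and Isomap [TSL00] reports the length of that detour as a distance. Budninskiy, Yin, Feng, Tong and Desbrun [BYF+18] proposed to unroll the path into a tangent space by Cartan's development and to report the distance between its unrolled ends. On a flat disc this removes the detour entirely. On a curved manifold some error remains.

In this paper we compute the worst value of that error and identify the path that produces it. We also show how much of it no algorithm can remove.

### 1.1 Previous Work

**Estimating distances.** Minimax rates for geodesic distances are known for a fixed covering sample [AC20] and for random samples [ABL22]. Both settings require samples throughout the manifold, and the error vanishes as the sample grows. The error caused by a fixed void does not.

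**Comparing a curve with its development.** Classical holonomy estimates give errors of the form curvature × length × spanned area [BK81]. A comparison between the development and the logarithm map was recently used to analyze Isomap in curved ambient spaces [MM26]. Sharp chord inequalities descend from the theorem of Schur and Schmidt [Sul06], which has been extended to CAT($k$) spaces [Gho23, GS26]. They require a convex comparison curve whose curvature dominates that of the path.

**Rolling.** In constant curvature, the extremals of optimal rolling problems are known to be elasticae [AW86, Jur93, JZ08]. This suggests our extremal curves. What we add is that one arch of an elastica is globally extremal, among all paths and all metrics of bounded curvature, in the range stated in Theorem 2.

### 1.2 Shortcomings of existing bounds

The proof of Proposition 3 in [BYF+18] has two parts. The first bounds the discretization error, that is, the difference between the output of PTU and the chord of an exact development. We do not revisit this part, and we take transport to be exact throughout.

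The second part compares the chord with the geodesic distance. It assumes that the path stays in a thin tube around the unknown geodesic, and its bound has an unspecified constant and grows with the number of edges. The authors observe that PTU does better than Dijkstra's path length in their experiments, and suggest that tighter bounds may exist. Area bounds do not explain this observation either. A shallow arch of height $h$ spans an area of order $hL$, whereas its excess length is only of order $h^2/L$.

### 1.3 Overview and contributions

Under the assumptions of Sec. 1.4, including (U), we prove the following.

- The worst ratio of the error of PTU to the error of the path length is exactly $\kappa L^2/\pi^2$ (Theorem 1). No tube is assumed, and the path may turn arbitrarily.
- For $\kappa L^2<\pi^2$, the distances compatible with $(L,c)$ form an explicit interval. This holds on surfaces, and for moderate detours in every dimension (Theorem 2). The lower bound can fail for large detours in dimension three and above (Proposition 6).
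- When the lower end of this interval is positive, both ends are approached by two surfaces that share an open strip around the path. This gives the exact minimax error (Theorem 3).

### 1.4 Notations and assumptions

Let $\mathcal M$ be a smooth Riemannian manifold without boundary, of dimension $d\ge2$, with sectional curvatures in $[-\kappa,\kappa]$ for some $\kappa>0$. A *path* is a Lipschitz curve $\gamma:[0,L]\to\mathcal M$ of unit speed. Its ends are $p$ and $q$, and $D$ is their distance. We always assume that the closed ball of radius $L$ about $p$ is compact, as it is when $\mathcal M$ is complete.

Let $\mathbb T(s):\mathbb R^d\to T_{\gamma(s)}\mathcal M$ be a parallel orthonormal frame along $\gamma$. The *development* $u$ and the *chord* $c$ are defined by
$$u(0)=0,\qquad \mathbb T u'=\gamma',\qquad c=|u(L)|.$$
Thus $c\le L$, with equality exactly for geodesics. We write $u(L)=ce$ with $|e|=1$, and set $z=u-\langle u,e\rangle e$. The curvature tensor $R$ is read in the frame $\mathbb T$. Our sign convention gives $R(a,b)w=K(\langle b,w\rangle a-\langle a,w\rangle b)$ in constant curvature $K$.

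Lower bounds on $D$ need one more condition:

> **(U)** Every geodesic from $p$ to $q$ of length at most $L$ has length $D$.

It holds if the injectivity radius at $p$ exceeds $L$. It excludes, for instance, a geodesic that goes most of the way around a flat cylinder.

## 2 Primer on Developments and Elasticae

### 2.1 Varying a development

We use two kinds of variations $\gamma_t$, both fixing $p$ and the initial frame. The first are smooth families of curves. The second are $\gamma_t(s)=\exp_{\gamma(s)}(t\,\mathbb T v(s))$, with $v$ smooth and compactly supported in $(0,L)$. In both cases $\mathbb Tv$ denotes the variation field, and a dot denotes $\partial_t$ at $t=0$. The next formula is standard in path-space analysis; see, e.g., [Dri92].

**Proposition 1.** *We have*
$$\dot L=\int_0^L\langle u',v'\rangle\,ds,\qquad \langle\dot u(L),e\rangle=\langle v(L),e\rangle+\int_0^L\langle R(u',v)z,e\rangle\,ds. \tag{1}$$
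*If $c>0$, the second quantity is $\dot c$.*

*Proof:* In charts, the transport equation is linear, with bounded coefficients that depend smoothly on $t$. We may therefore differentiate its solution in $t$. Write $\nabla_t\mathbb T=\mathbb T\Omega$, where $\Omega$ is skew and $\Omega(0)=0$. Since $\nabla_s\mathbb T=0$, we have $\Omega'=R(u',v)$. The identity $\nabla_t\partial_s\gamma=\nabla_s\partial_t\gamma$ reads $\dot u'=v'-\Omega u'$. Pairing it with $u'$ gives $\dot L$. Integrating it by parts gives
$$\dot u(L)=v(L)-\Omega(L)u(L)+\int_0^L R(u',v)u\,ds .$$
Now pair with $e$, and use that $\Omega(L)$ and $R(u',v)$ are skew. ∎

In the directions that we need, the curvature term is controlled with no loss of constant.

**Proposition 2.** *If $w\in\operatorname{span}(e,z,u')$, then $|\langle R(u',w)z,e\rangle|\le\kappa|z||w|$.*

*Proof:* Write $w=v+tu'$ with $v\in\operatorname{span}(e,z)$. We may assume that $v$ and $z$ are nonzero. Put $a=v/|v|$, and choose a unit vector $b$ with $z\wedge e=|z|\,a\wedge b$. Then
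$$\langle R(u',w)z,e\rangle=|z||v|\,\langle R(u',a)a,b\rangle .$$
The operator $R(\cdot,a)a$ is symmetric, kills $a$, and has eigenvalues in $[-\kappa,\kappa]$. The absolute value is therefore at most $\kappa|z|\,|u'\wedge v|=\kappa|z|\,|u'\wedge w|\le\kappa|z||w|$. ∎

### 2.2 Euler's arches at a glance

The *arch* of load $\lambda>0$ and angle $\alpha\in(0,\pi)$ is the planar curve $u=(X,Y)$ defined by
$$u'=(\cos\Theta,\sin\Theta),\qquad \Theta'=-\lambda Y,\qquad u(0)=0,\qquad\Theta(0)=\alpha,$$
and stopped when $Y$ first returns to zero. It is the shape of a buckled column with pinned ends. It has the first integral
$$\lambda Y^2=2(\cos\Theta-\cos\alpha). \tag{2}$$
The angle $\Theta$ decreases from $\alpha$ to $-\alpha$ and is odd about the midpoint.

Write $L=\ell(\alpha)/\sqrt\lambda$ for the length and $X(L)=\rho(\alpha)L$ for the signed chord. The substitution $\sin\frac\Theta2=\sin\frac\alpha2\sin t$ gives
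$$\ell(\alpha)=2\int_0^{\pi/2}\frac{dt}{\sqrt{1-\sin^2\frac\alpha2\sin^2t}},\qquad \ell(\alpha)\big(1+\rho(\alpha)\big)=4\int_0^{\pi/2}\sqrt{1-\sin^2\tfrac\alpha2\sin^2t}\;dt. \tag{3}$$
Hence $\ell$ increases from $\pi$ to $\infty$, and $\ell(1+\rho)$ decreases. So $\rho$ decreases from $1$ to $-1$ with nonzero derivative. Each pair $(L,c)$ with $|c|<L$ thus determines one arch, which depends smoothly on the pair. Its load is
$$\lambda(L,c)=\frac{\ell(\alpha)^2}{L^2}>\frac{\pi^2}{L^2},\qquad\text{where }\rho(\alpha)=\frac cL .$$
We set $\rho_0=\rho(\pi/2)=0.4569\ldots$

## 3 Elastica Comparison

Our argument has three steps:

- Roll an arch onto a surface of constant curvature, and compute the distance between its ends.
- Show that the arch needs the least load among curves of given length and chord.
- Shorten an arbitrary path to a geodesic, using the second step to control its chord.

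### 3.1 Rolling an arch

Let $K$ be a real number with $KL^2<\pi^2$. For the arch determined by $(L,c)$, put
$$\mu=\frac{K}{\lambda(L,c)}<1,\qquad N=\sqrt{1-2\mu\cos\alpha+\mu^2},$$
and define
$$\boxed{\;\Delta_K(L,c)=N\int_0^L\frac{\cos\Theta-\mu}{1-2\mu\cos\Theta+\mu^2}\,ds\;}\tag{4}$$
The denominator is positive because $\mu<1$ and $|\Theta|<\pi$. So $\Delta_K(L,c)$ is smooth in $(K,L,c)$, and $\Delta_0(L,c)=c$. It extends continuously to $c=L$, where it equals $L$.

Let $\mathcal M_K$ be the complete simply connected surface of curvature $K$. The *rolled arch* is the path in $\mathcal M_K$ whose development is the arch.

**Proposition 3.** *Let $K\neq0$, $KL^2<\pi^2$ and $|c|<L$.*

1. *The rolled arch ends at $q=\exp_p(\Delta_K\,a)$ for a unit vector $a$.*
2. *For fixed $K$, we have $N\,d\Delta_K=dc-\mu\,dL$.*
3. *Let $c>0$ and $T_0=\Delta_K(L,c)$. If $K>0$, assume that $T_0>0$. Then $0<T_0<L$, and there is a continuous function $\phi:[T_0,L]\to(0,\infty)$ with $\phi(L)=c$, $\phi(T_0)=T_0$, and*
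$$\phi(T)<T,\qquad \phi'(T)=\frac{K}{\lambda(T,\phi(T))}\qquad(T_0<T\le L). \tag{5}$$

*In particular, if $c>0$ and $\Delta_K(L,c)\ge0$, the ends of the rolled arch are at distance $\Delta_K(L,c)$.*

*Proof:* (1) We use a Killing field along the curve, in the manner of Langer and Singer [LS84]. Let $e=(1,0)$ and $\mathbf n=(-\sin\Theta,\cos\Theta)$. The covariant derivative of a Killing field $J$ on $\mathcal M_K$ is a scalar $\omega$ times the rotation by $\pi/2$. Along the path, in the frame $\mathbb T$, the pair $(J,\omega)$ solves the linear system
$$J'=\omega\,\mathbf n,\qquad \omega'=-K\langle J,\mathbf n\rangle .$$
Since $u''=-\lambda Y\mathbf n$, the pair $J=e-\mu u'$, $\omega=KY$ is a solution. Every initial value at $p$ comes from a Killing field, so this solution does too.

As $\omega(0)=0$, this field is the translation of speed $|J(0)|=N$ along the geodesic with direction $a=\mathbb TJ(0)/N$. In Fermi coordinates about this geodesic, the metric is $dr^2+C(r)^2d\xi^2$, where $C(r)$ is $\cos(\sqrt Kr)$ or $\cosh(\sqrt{-K}r)$. The field is $N\partial_\xi$. Therefore
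$$N^2C(r)^2=|J|^2=1-2\mu\cos\Theta+\mu^2,\qquad \xi'=\frac{N\langle J,u'\rangle}{|J|^2}=\frac{N(\cos\Theta-\mu)}{|J|^2}. \tag{6}$$
Since $J$ does not vanish, the path avoids the poles, and $\xi$ lifts continuously along it. At $s=L$ we have $|J|=N$, so $r=0$. Integrating $\xi'$ gives (4).

(2) Apply (1) to a smooth family of rolled arches, reparametrized linearly on $[0,L]$. Here $\langle R(u',v)z,e\rangle=KY\langle v,\mathbf n\rangle$, so
$$\dot c=\langle v(L),e\rangle+K\int_0^L Y\langle v,\mathbf n\rangle\,ds,\qquad \dot L=\langle v(L),u'(L)\rangle+\lambda\int_0^L Y\langle v,\mathbf n\rangle\,ds .$$
Hence $\dot c-\mu\dot L=\langle v(L),J(L)\rangle$. By part 1 and the Gauss lemma, this equals $N\dot\Delta_K$.

(3) Solve the equation in (5) backward from $(L,c)$ in the region $0<\phi<T$, on a maximal interval $(T_1,L]$. The solution is monotone, so it tends to $0$ or to $T_1$. By part 2, $\Delta_K(T,\phi(T))$ is constant and equal to $T_0$.

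If $K<0$, then $\phi\ge c$, so the limit is not $0$. Suppose $K>0$. By (4), $\Delta_K(T,\cdot)\to0$ uniformly as $T\to0$. By part 2, $\Delta_K(T,0)$ decreases in $T$, so it is negative. Since $T_0>0$, the limit is again not $0$.

Thus $\phi$ tends to $T_1>0$, and $T_0=\Delta_K(T_1,T_1)=T_1$. Finally, for $K>0$ we have $T_0\le c<\pi/\sqrt K$, so the geodesic in part 1 is minimizing. ∎

### 3.2 A buckling inequality

Set $\lambda_d(L,c)=\lambda(L,c)$ if $d=2$ or $c\ge\rho_0L$, and set $\lambda_d(L,c)=\pi^2/L^2$ otherwise.

**Proposition 4.** *Let $u:[0,L]\to\mathbb R^d$ be a $C^2$ curve of unit speed from $0$ to $ce$, where $0<c<L$. Suppose that $|u''|\le C|z|$ for some constant $C$, and that*
$$|\langle u'',w\rangle|\le\Lambda|z||w|\qquad\text{for all }w\in\operatorname{span}(e,z,u'). \tag{7}$$
*Then $\Lambda\ge\lambda_d(L,c)$.*

The bound $\Lambda\ge\pi^2/L^2$ is short, and it is all that Theorem 1 needs. Since $u$ is $C^1$ and $c<L$, the function $z$ is not identically zero. On any component $I$ of $\{z\neq0\}$,
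$$\int_I|z'|^2=-\int_I\langle u'',z\rangle\le\Lambda\int_I|z|^2 .$$
Wirtinger's inequality then gives
$$\Lambda|I|^2\ge\pi^2. \tag{8}$$
The nonlinear bound $\Lambda\ge\lambda(L,c)$ is proved in App. A.

### 3.3 Shortening a path behind a barrier

Let $0<c<L$. A *barrier* is a continuous function $\phi:[T_0,L]\to(0,\infty)$, of class $C^1$ on $(T_0,L]$, such that $\phi(L)=c$, $\phi(T_0)=T_0$, and
$$\phi(T)<T,\qquad|\phi'(T)|>\frac{\kappa}{\lambda_d(T,\phi(T))}\qquad(T_0<T\le L).$$
Every barrier is strictly monotone.

**Proposition 5.** *Let $\gamma$ have length $L$ and chord $c$, and let $\phi$ be a barrier.*

*(i) If $\phi$ decreases, then $D\le T_0$.*

*(ii) If $\phi$ increases, then some geodesic from $p$ to $q$ has length in $[T_0,L]$.*

*Proof:* In case (i), suppose for contradiction that $D>T_0$. Let $\mathcal A$ be the set of paths from $p$ to $q$ whose length $T$ lies in $[T_0,L]$ and whose chord is at most $\phi(T)$ in case (i), or at least $\phi(T)$ in case (ii). This set contains $\gamma$.

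**A shortest member exists.** Take a minimizing sequence with lengths $T_n\to T_\infty$ and a common initial frame. Extend each path by a constant to $[0,L]$. The frames are uniformly Lipschitz curves in a compact part of the frame bundle. Along a subsequence, they converge uniformly and the velocities $u_n'$ converge weakly-$*$ in $L^\infty$.

The equation for the frame is linear in $u_n'$, so it passes to the limit. After reparametrization, the limit is a path of length $T\le T_\infty$, and its chord $c_1$ is the limit of the chords. In case (i), $T\ge D>T_0$ and $c_1\le\phi(T_\infty)\le\phi(T)$. In case (ii), $T\ge c_1\ge\phi(T_\infty)\ge T_0$ and $\phi(T_\infty)\ge\phi(T)$. So the limit is a shortest member of $\mathcal A$.

**It is a geodesic.** Suppose not. Then $c_1<T$, and so $T>T_0$ in both cases. Some compactly supported variation has $\dot L<0$. If $c_1\ne\phi(T)$, this variation produces a shorter member of $\mathcal A$. Hence $c_1=\phi(T)>0$.

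Suppose that a compactly supported variation had $|\dot c|<|\phi'(T)||\dot L|$. Choose its sign so that $\dot L<0$. Then $\dot c-\phi'(T)\dot L$ has the sign of $\phi'(T)$, and we again obtain a shorter member of $\mathcal A$.

So $|\dot L|\le|\dot c|/|\phi'(T)|$ for every $v$. Both $\dot L$ and $\dot c$ are linear in $v$, and therefore $\dot L=\sigma\dot c$ for a constant $\sigma$ with $|\sigma|\le1/|\phi'(T)|$. By (1),
$$\langle u'',w\rangle=-\sigma\,\langle R(u',w)z,e\rangle\qquad(w\in\mathbb R^d)$$
in the sense of distributions. The right side is bounded, so $u'$ is Lipschitz. The right side is then continuous, so $u$ is $C^2$ and $|u''|\le C|z|$. Proposition 2 gives (7) with $\Lambda=\kappa/|\phi'(T)|<\lambda_d(T,c_1)$. This contradicts Proposition 4.

The shortest member is thus a geodesic, which proves (ii). In case (i) it satisfies $T=c_1\le\phi(T)<T$, which is impossible. ∎

### 3.4 PTU versus path length

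**Theorem 1.** *In every dimension, every path satisfying (U) obeys*
$$|c-D|\;\le\;\frac{\kappa}{3\pi^2}\,(L^3-D^3)\;\le\;\frac{\kappa L^2}{\pi^2}\,(L-D). \tag{9}$$
*The bound on $D-c$ holds without (U). For every $d$, $\kappa$ and $L$, the supremum of $|c-D|/(L-D)$ over all manifolds and paths with (U) and $D<L$ equals $\kappa L^2/\pi^2$.*

*Proof:* The second inequality is elementary. If $c=L$, the path is a geodesic and the first is immediate. Let $0<c<L$, and fix $b>\kappa/(3\pi^2)$.

The function $\phi(T)=c+b(L^3-T^3)$ has a unique fixed point $T_0\in(0,L)$, and it is a decreasing barrier on $[T_0,L]$. So $D\le T_0$, which gives $D\le\phi(D)$.

Now take $\phi(T)=c-b(L^3-T^3)$, and suppose that $\phi(D)>D$. Let $T_0$ be the largest fixed point of $\phi$ in $(D,L)$. Then $\phi$ is an increasing barrier on $[T_0,L]$. Proposition 5 gives a geodesic from $p$ to $q$ with length in $(D,L]$, contrary to (U). So $\phi(D)\le D$.

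Letting $b$ decrease to $\kappa/(3\pi^2)$ proves (9). If $c=0$, only the bound on $D-c$ is at issue. It follows by passing to the limit along initial subpaths with nonzero chord.

For sharpness, roll the arch $(L,c)$ onto $\mathcal M_K$ and let $c\uparrow L$. By Proposition 3, $\partial_c\Delta_K=1/N$, and $N\to1-KL^2/\pi^2$. Hence
$$\frac{L-c}{L-D}\to1-\frac{KL^2}{\pi^2},\qquad \frac{c-D}{L-D}\to\frac{KL^2}{\pi^2}.$$
Take $K=-\kappa$, and view $\mathcal M_K$ as a totally geodesic surface in hyperbolic $d$-space. ∎

### 3.5 The exact range of distances

**Theorem 2.** *Let a path have length $L$ and chord $c$, with $0<c<L$.*

*(a) If $d=2$ or $c\ge\rho_0L$, then*
$$D\le\Delta_{-\kappa}(L,c).$$

*(b) Assume (U) and $\kappa L^2<\pi^2$. If $d=2$ or $\Delta_\kappa(L,c)>\rho_0L$, then*
$$D\ge\Delta_{\kappa}(L,c).$$

*(c) Conversely, let $\kappa L^2<\pi^2$. In every dimension, each nonnegative number in $[\Delta_\kappa(L,c),\Delta_{-\kappa}(L,c)]$ occurs as $D$ for a path of length $L$ and chord $c$ that satisfies (U), in a space of constant curvature $K\in[-\kappa,\kappa]$.*

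*Proof:* (a) Let $\kappa'>\kappa$, and take $\phi$ from Proposition 3 with $K=-\kappa'$. It decreases, so $\phi(T)/T\ge c/L$. Hence $\lambda_d=\lambda$ along its graph, and $\phi$ is a barrier by (5). Proposition 5 gives $D\le\Delta_{-\kappa'}(L,c)$. Let $\kappa'\downarrow\kappa$.

(b) We may assume $\Delta_\kappa(L,c)>0$. Take $K=\kappa'>\kappa$ so close to $\kappa$ that all the strict inequalities assumed for $\kappa$ hold for $\kappa'$. Now $\phi$ increases. If $d\ge3$, then $\phi(T)\ge\Delta_{\kappa'}(L,c)>\rho_0T$. So $\phi$ is again a barrier. Proposition 5 and (U) give $D\ge\Delta_{\kappa'}(L,c)$. Let $\kappa'\downarrow\kappa$.

(c) By continuity, the given number is $\Delta_K(L,c)$ for some $K\in[-\kappa,\kappa]$. Roll the arch onto a totally geodesic copy of $\mathcal M_K$ in the simply connected space form of dimension $d$. The injectivity radius of this space is at least $\pi/\sqrt\kappa>L$. ∎

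### 3.6 Discussion

**When unfolding helps.** Take $\gamma$ to be the path that Dijkstra's algorithm selects. Then $L-D$ is the error of Isomap and $|c-D|$ is the error of PTU, both up to discretization. Under (U), Theorem 1 says that PTU is never worse when $L\le\pi/\sqrt\kappa$. This threshold cannot be raised.

**Small curvature.** Integrating $(Y\sin\Theta)'=\sin^2\Theta-\lambda Y^2\cos\Theta$ and using (2) gives
$$\int_0^L\sin^2\Theta\,ds=\lambda\int_0^LY^2\cos\Theta\,ds=2\int_0^L(\cos\Theta-\cos\alpha)\cos\Theta\,ds .$$
The derivative of (4) in $\mu$ at $\mu=0$ is $\int(\cos2\Theta-\cos\alpha\cos\Theta)\,ds=-\frac12\int\sin^2\Theta\,ds$. Therefore
$$\Delta_K(L,c)=c-KA+O(K^2),\qquad A=\frac1{2\lambda}\int_0^L\sin^2\Theta\,ds=\frac12\int Y^2\,dX>0, \tag{10}$$
locally uniformly in $|c|<L$. For $c\ge0$, the number $A$ is the first moment, about the chord, of the region enclosed by the arch and its chord.

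## 4 Results

We now give two constructions. The first limits all algorithms, and the second limits Theorem 2 itself.

### 4.1 Two surfaces with the same data

Fix $\kappa$, $L$ and $c$. An *instance* consists of a smooth surface in $\mathbb R^m$, a path of length $L$ and chord $c$ on it, and an open neighborhood $V$ of the path in the surface. The assumptions of Sec. 1.4 must hold, including (U). Here $m$ is a sufficiently large absolute constant, and no bound on extrinsic curvature is imposed.

An *estimator* is any function of the set $V\subset\mathbb R^m$ and the path. It may thus use unlimited noiseless samples from $V$. The rest of the surface is the void.

**Theorem 3.** *Let $0<c<L$, $\kappa L^2<\pi^2$ and $\Delta_\kappa(L,c)>0$. Then*
$$\inf_{\widehat D}\ \sup_{\text{instances}}|\widehat D-D|=\frac{\Delta_{-\kappa}(L,c)-\Delta_\kappa(L,c)}2 . \tag{11}$$
*The value is unchanged if the surface must be diffeomorphic to a plane and $V$ must be flat. The worst-case error of $\widehat D=c$ is at most twice (11). Its ratio to (11) tends to $1$ as $\kappa\to0$ with $L$ and $c$ fixed.*

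*Proof:* By Theorem 2, the estimator $(\Delta_\kappa+\Delta_{-\kappa})/2$ achieves (11).

For each $\varepsilon>0$, App. B constructs two instances with the same flat $V$ and the same path. Both surfaces are diffeomorphic to a plane, and their distances are within $\varepsilon$ of $\Delta_\kappa$ and $\Delta_{-\kappa}$ respectively. Every estimator gives the same answer on both, which proves the lower bound.

The worst-case error of $c$ is therefore $\max(c-\Delta_\kappa,\ \Delta_{-\kappa}-c)$. Theorem 2, applied to the planar arch, gives $\Delta_\kappa\le c\le\Delta_{-\kappa}$, and hence the factor two. By (10), this error and (11) are both $\kappa A+O(\kappa^2)$. ∎

### 4.2 Large detours in higher dimensions

**Proposition 6.** *For every $d\ge3$, there is a path with $0<c<L$, $\kappa L^2<\pi^2$ and (U) for which $D<\Delta_\kappa(L,c)$.*

*Proof:* By taking products with Euclidean space, we may assume $d=3$. Let $x(s)$ be the closed arch, with length $1$ and chord $0$. It bounds a region $Q$ in the upper half of the $(x_1,x_2)$-plane, and its constant in (10) is $A=\int_Qx_2<\int_Q|x|$.

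Choose a smooth, compactly supported function $F$ with $|\nabla F|\le1$ that equals $\sqrt{|x|^2+\eta^2}$ plus a constant on a disc containing $Q$. Choose the constant so that $\int_QF=0$, and take $\eta$ so small that $B:=\int_Qx\cdot\nabla F>A$. Let $\zeta$ be a one-form on the plane with $d\zeta=F\,dx_1\wedge dx_2$. Give $\mathbb R^3$ the metric
$$dx_1^2+dx_2^2+(dx_3-2\epsilon\zeta)^2 .$$

Put $\tau=\epsilon F$. In the orthonormal frame $e_1=\partial_1+2\epsilon\zeta_1\partial_3$, $e_2=\partial_2+2\epsilon\zeta_2\partial_3$, $e_3=\partial_3$, the nonzero covariant derivatives are
$$\nabla_{e_1}e_2=-\nabla_{e_2}e_1=\tau e_3,\qquad \nabla_{e_1}e_3=\nabla_{e_3}e_1=-\tau e_2,\qquad \nabla_{e_2}e_3=\nabla_{e_3}e_2=\tau e_1 .$$
It follows that $R(e_1,e_2)e_3=(\partial_1\tau)e_1+(\partial_2\tau)e_2$, that $\langle R(e_1,e_2)e_2,e_1\rangle=-3\tau^2$, and that $R(e_i,e_3)e_3=\tau^2e_i$ for $i=1,2$. The curvature operator thus has norm at most $|\nabla\tau|+3\tau^2$. We may take $\kappa=\epsilon+3\epsilon^2\max F^2$.

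Let $\gamma$ be the lift of $x$ with $\gamma'=x_1'e_1+x_2'e_2$. It has length $1$. It is closed because $\int_QF=0$, so $D=0$. As $\epsilon\to0$, the metric converges smoothly on compact sets to the Euclidean one. For small $\epsilon$, the closed unit ball about $p$ is therefore compact and (U) holds.

The frame $(e_i)$ is parallel up to $O(\epsilon)$, so $c=O(\epsilon)$. The parallel transport of $e_3$ is $e_3+a_1e_1+a_2e_2+O(\epsilon^2)$, where $a(0)=0$ and $a'=\tau(-x_2',x_1')$. Up to $O(\epsilon^2)$, the third coordinate of $u(1)$ is
$$\int_0^1a\cdot x'\,ds=-\int_0^1a'\cdot x\,ds=\epsilon\oint F\,(x_1\,dx_2-x_2\,dx_1)=\pm\epsilon\int_Q(2F+x\cdot\nabla F)=\pm\epsilon B .$$
Hence $c\ge\epsilon B-O(\epsilon^2)$. By (10), $\Delta_\kappa(1,c)\ge\epsilon(B-A)-O(\epsilon^2)$, which is positive for small $\epsilon$. ∎

## 5 Conclusions

With exact transport and below the injectivity radius, unfolding a path multiplies its error by at most $\kappa L^2/\pi^2$, and no smaller factor is valid. On surfaces, in the range of Theorem 3, Euler's arch is a worst path. There the worst-case error of PTU can be improved by at most a factor two, and not at all to leading order in $\kappa$.

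Two questions remain open. For $d\ge3$, we do not know the detour ratio at which the planar arch stops being extremal, or what replaces it. Our lower bound also uses data along one route only. Data that surround a void reveal its holonomy, and the exact minimax error with this extra information may be smaller.

## Appendix A. Proof of Proposition 4

Assume that $d=2$ or $c\ge\rho_0L$, and suppose that $\Lambda<\lambda(L,c)=\ell(\alpha)^2/L^2$. By (8), $\Lambda L^2\ge\pi^2$. After increasing $\Lambda$ slightly, we have $\Lambda L^2=\ell(\beta)^2$ with $0<\beta<\alpha$ and $\beta\ne\pi/2$. Rescale so that $\Lambda=1$.

Let $\Theta$ and $Y$ now refer to the arch of load $1$ and angle $\beta$. It has length $L$ and chord $c_\beta=\rho(\beta)L>c>0$. We obtain a contradiction by showing that $c\ge c_\beta$.

### A.1 The case $\beta<\pi/2$

By (3), $L\le\pi/\cos(\beta/2)<2\pi$. By (8), the set $\{z\ne0\}$ has only one component. If this component were not $(0,L)$, then $z$ would vanish on an interval. The bound $|z''|\le C|z|$ and Grönwall's inequality would then force $z\equiv0$. So $y=|z|$ is positive on $(0,L)$.

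**Reduction to three dimensions.** Put $x=\langle u,e\rangle$ and $n=z/y$, and let $\varphi$ be a primitive of the locally Lipschitz function $|n'|$. The curve
$$\tilde u=(x,\ y\cos\varphi,\ y\sin\varphi)$$
has unit speed, and its ends are at distance $c$. The axial, radial and angular components of $\tilde u''$ are
$$x'',\qquad y''-y\varphi'^2,\qquad 2y'\varphi'+y\varphi'' .$$
Where $n'\neq0$, these are the components of $u''$ along $e$, $n$ and $n'/|n'|$, which form an orthonormal basis of $\operatorname{span}(e,z,u')$. On $\{n'=0\}$, the first two are still components of $u''$, and the third vanishes almost everywhere. Thus (7) gives $|\tilde u''|\le y$ almost everywhere.

The vector $\tilde u''$ is orthogonal to $\tilde u'$. The part of the radial unit vector orthogonal to $\tilde u'$ has norm $\sqrt{1-y'^2}$. Hence
$$y''\ge-y\sqrt{1-y'^2},\qquad\text{whereas}\qquad Y''=-Y\sqrt{1-Y'^2}.$$
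In particular $y'+\int y$ is monotone and bounded, so $y\in C^1[0,L]$.

**Comparison of heights.** We claim that $y\le Y$. The ratio $y/Y$ extends continuously to $[0,L]$, because $Y'\ne0$ at the ends. Suppose that its maximum $t$ exceeds $1$. Then $w=tY-y$ is nonnegative, and $w=w'=0$ at some $s_*\in[0,L]$. Using $tY\ge y$ and the concavity of the square root, we find
$$w''\le y\Big(\sqrt{1-y'^2}-\sqrt{1-Y'^2}\Big)\le\frac{y\,(Y'^2-y'^2)}{2\cos\Theta}. \tag{12}$$
We have $\cos\Theta\ge\cos\beta>0$ and $Y'^2-y'^2\le t^2Y'^2-y'^2\le(t+1)|w'|$. So $w''\le C'|w'|$ for a constant $C'$.

Grönwall's inequality gives $w'\le0$ to the right of $s_*$ and $w'\ge0$ to its left. Thus $w\equiv0$ and $y'=tY'$. The right side of (12) is then negative at interior points where $Y'\ne0$, although $w''=0$. This proves the claim.

**Comparison of chords.** We finish as in the classical proof of Schur's theorem [Sul06]. The angle between $\tilde u'(s)$ and $\tilde u'(L/2)$ is at most $\big|\int_{L/2}^sY\big|=|\Theta(s)|$. Therefore
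$$c\ge\int_0^L\langle\tilde u'(s),\tilde u'(L/2)\rangle\,ds\ge\int_0^L\cos\Theta\,ds=c_\beta .$$

### A.2 The case $\beta>\pi/2$

Here $c<\rho_0L$, so $d=2$, and we regard $z$ as a scalar. Let $h=\max|z|$ be attained at $s_0$. After reflections in the coordinate axes, we have
$$z(s_0)=h,\qquad u'=(\cos\theta,\sin\theta),\qquad\theta(s_0)=0,\qquad|\theta'|\le|z| .$$
The number $S=\int_0^L\cos\theta\,ds$ equals $\pm c$, so it suffices to show that $S\ge c_\beta$. Write $h_b=2\sin(b/2)$ for the height of the arch of load $1$ and angle $b$.

**Claim.** *Let $b\in(0,\pi)$ satisfy $h_b\le h$. Let $f\ge0$ be continuous on $\mathbb R$, with $f(\vartheta)/\sin\vartheta$ nonincreasing on $(0,b]$. Then*
$$\int_0^{s_0}f(\theta)\,ds+\int_{s_0}^Lf(-\theta)\,ds\ \ge\ 2\int_0^b\frac{f(\vartheta)\,d\vartheta}{\sqrt{h^2-2+2\cos\vartheta}} . \tag{13}$$

We show that the second integral on the left is at least half of the right side. The first is symmetric. Put $z_1=\sqrt{h^2-h_b^2}$, and let $s_1$ be the first time after $s_0$ at which $z=z_1$. For $z\in[z_1,h]$, define $\vartheta(z)\in[0,b]$ by
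$$1-\cos\vartheta(z)=\tfrac12(h^2-z^2).$$

Consider an interval $[a,s]\subset[s_0,s_1]$ with $\theta(a)=0$ and with $0<|\theta|<\pi$ in its interior. There $z'=\sin\theta$ keeps its sign, and $|(\cos\theta)'|\le z|z'|$. Hence
$$1-\cos\theta(s)\le\tfrac12\,|z(a)^2-z(s)^2|\le\tfrac12h_b^2<2 .$$
It follows that $|\theta|<\pi$ throughout $[s_0,s_1]$. It also follows that $0<-\theta\le\vartheta(z)$ wherever $z'<0$ in this interval. At such points,
$$f(-\theta)\ge\frac{f(\vartheta(z))}{\sin\vartheta(z)}\,|z'| .$$
Almost every level in $(z_1,h)$ is crossed with $z'<0$. Integrating, and substituting $z\,dz=-\sin\vartheta\,d\vartheta$, proves the claim.

**Low curves.** Suppose that $h\le h_\beta$, and write $h=h_b$ with $b\le\beta$. Apply the claim to $f=1+\cos$, for which $f(\vartheta)/\sin\vartheta=\cot(\vartheta/2)$. By (2) and (3),
$$L+S\ge\ell(b)\big(1+\rho(b)\big)\ge\ell(\beta)\big(1+\rho(\beta)\big)=L+c_\beta .$$

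**High curves.** Suppose that $h>h_\beta$. Take $b=\beta$ and $f(\vartheta)=1-\cos(\beta-\vartheta)$. The derivative of $f(\vartheta)/\sin\vartheta$ is $(\cos\beta-\cos\vartheta)/\sin^2\vartheta$, which is nonpositive on $(0,\beta]$. Since $z$ rises and then falls by $h$, inequality (13) becomes
$$L-S\cos\beta\ge2G(h),\qquad G(h)=h\sin\beta+\int_0^\beta\frac{f(\vartheta)\,d\vartheta}{\sqrt{h^2-2+2\cos\vartheta}} .$$
The arch of angle $\beta$ gives equality, so $2G(h_\beta)=L-c_\beta\cos\beta$.

The function $G$ is convex on $[h_\beta,\infty)$, because its integrand is convex in $h$. Put $W=\sqrt{2(\cos\vartheta-\cos\beta)}$. Direct differentiation gives
$$\frac{d}{d\vartheta}\,\frac{\sin\beta-\sin\vartheta}{W}=-\frac{\cos\vartheta}{2W}-\frac{f}{W^3}.$$
Integrate over $(0,\beta)$ and use $\int_0^\beta(\cos\vartheta/W)\,d\vartheta=c_\beta/2$. This yields
$$\int_0^\beta\frac f{W^3}\,d\vartheta=\frac{\sin\beta}{h_\beta}-\frac{c_\beta}4,\qquad\text{so}\qquad G'(h_\beta^+)=\sin\beta-h_\beta\int_0^\beta\frac f{W^3}\,d\vartheta=\frac{h_\beta c_\beta}{4}>0 .$$
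Thus $G(h)\ge G(h_\beta)$. Since $\cos\beta<0$, we conclude that $S\ge c_\beta$. ∎

## Appendix B. The Two Surfaces of Theorem 3

Fix $\kappa_1\in(0,\kappa)$ so close to $\kappa$ that $\Delta_{\pm\kappa_1}$ are positive and within $\varepsilon/2$ of $\Delta_{\pm\kappa}$. Let $K=\pm\kappa_1$.

**The rolled arch is simple.** By (6), a double point can only have parameters $L-s$ and $s$, with $s>L/2$. By symmetry, their $\xi$-coordinates differ by $2j(s)$, where $j(s)=\xi(s)-\xi(L/2)$.

The derivative $j'$ has the sign of $\cos\Theta-\mu$. So $j$ first increases, and then possibly decreases, to $j(L)=\Delta_K/2>0$. Hence $j>0$ on $(L/2,L]$, which settles the case $K<0$.

For $K>0$, we also need $j<\pi/\sqrt K$. A point with $j=\pi/\sqrt K$ would differ in longitude from $q$ by an angle between $\pi/2$ and $\pi$. Since $q$ lies on the equator, their distance would be at least $\pi/(2\sqrt K)>L/2$. This is impossible on the second half of the path.

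The planar arch is simple by the same argument, with (2) in place of (6) and $X$ in place of $\xi$.

**Flattening a strip.** Extend the rolled arch slightly beyond its ends, and take Fermi coordinates $(s,r)$ about it. The metric is $dr^2+f^2ds^2$, where
$$f_{rr}=-Kf,\qquad f=f_0+O(r^2),\qquad f_0=1-\Theta'(s)\,r .$$
Here $dr^2+f_0^2ds^2$ is the Euclidean metric near the planar arch. Replace $f$ by
$$\tilde f=f+\psi(s)\chi(r)(f_0-f).$$
The function $\psi$ is a fixed cutoff, equal to $1$ near $[0,L]$. The function $\chi$ is a logarithmic cutoff, equal to $1$ near $0$, supported in $|r|\le\delta$, and satisfying $|r\chi'|+|r^2\chi''|\le\delta$. Both take values in $[0,1]$.

The new curvature is $-\tilde f_{rr}/\tilde f=(1-\psi\chi)K+O(\delta)$, which lies in $[-\kappa,\kappa]$ for small $\delta$. The path keeps its development, and it now has a neighborhood isometric to a neighborhood of the planar arch. As $\delta\to0$, the metric converges in $C^1$ to that of $\mathcal M_K$. So the distance between the ends tends to $\Delta_K$.

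To check (U), we use Klingenberg's lemma. On a complete manifold with curvature at most $\kappa$, the injectivity radius at $p$ is at least the smaller of $\pi/\sqrt\kappa$ and half the length of the shortest geodesic loop at $p$.

Suppose that there were geodesic loops at $p$ of length at most $2L$ for a sequence $\delta\to0$. The Christoffel symbols converge uniformly. So the lengths of these loops stay bounded below, and a subsequence converges to a nontrivial geodesic loop in $\mathcal M_K$ of length at most $2L<2\pi/\sqrt\kappa$. No such loop exists. Hence the injectivity radius at $p$ exceeds $L$ for small $\delta$.

**Making the data coincide.** In the spherical case, delete the antipode of $p$. For small $\delta$, it lies outside the closed ball of radius $L$. Both surfaces are now diffeomorphic to a plane, and they contain isometric copies of a closed, smoothly bounded flat disc $B$ with the path in its interior.

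Any two smooth embeddings of a closed disc in the plane differ by a diffeomorphism of the plane [Pal60]. We may thus regard the two surfaces as metrics $g_+$ and $g_-$ on $\mathbb R^2$ that agree on $B$.

Choose a smooth function $H:\mathbb R^2\to[0,\eta]$ that vanishes near the path and equals $\eta$ outside $B$. By rescaling $H$, take $\eta>0$ so small that both $g_\pm-dH^2$ are positive definite. Choose a smooth $b:\mathbb R\to[0,1]$ with $b(\eta)=1$ and $b(-\eta)=0$. Give $\mathbb R^2\times\mathbb R$ the metric
$$b(t)\,g_++(1-b(t))\,g_--dH^2+dt^2 .$$
The graphs $t=H$ and $t=-H$ have induced metrics $g_+$ and $g_-$, and they coincide near the path. By Nash's theorem [Nas56], every smooth Riemannian three-manifold embeds smoothly and isometrically in a Euclidean space of fixed dimension $m$. The images of the two graphs are the required surfaces. ∎

## References

- [ABL22] E. Aamari, C. Berenfeld, C. Levrard. Optimal reach estimation and metric learning. arXiv:2207.06074.
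- [AC20] E. Arias-Castro, P. A. Chau. Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.
- [AW86] A. M. Arthurs, G. R. Walsh. On Hammersley's minimum problem for a rolling sphere. *Math. Proc. Cambridge Philos. Soc.* 99, 1986.
- [BK81] P. Buser, H. Karcher. Gromov's almost flat manifolds. *Astérisque* 81, 1981.
- [BYF+18] M. Budninskiy, G. Yin, L. Feng, Y. Tong, M. Desbrun. Parallel transport unfolding: a connection-based manifold learning approach. arXiv:1806.09039.
- [Dri92] B. K. Driver. A Cameron–Martin type quasi-invariance theorem for Brownian motion on a compact Riemannian manifold. *J. Funct. Anal.* 110, 1992.
- [Gho23] M. Ghomi. Convexity and rigidity of hypersurfaces in Cartan–Hadamard manifolds. arXiv:2308.15454.
- [GS26] M. Ghomi, J. I. Stavroulakis. A quantitative Schur comparison theorem for curves in CAT(k) spaces. arXiv:2607.15106.
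- [Jur93] V. Jurdjevic. The geometry of the plate-ball problem. *Arch. Rational Mech. Anal.* 124, 1993.
- [JZ08] V. Jurdjevic, J. Zimmerman. Rolling sphere problems on spaces of constant curvature. *Math. Proc. Cambridge Philos. Soc.* 144, 2008.
- [LS84] J. Langer, D. A. Singer. The total squared curvature of closed curves. *J. Differential Geom.* 20, 1984.
- [MM26] I. McPherson, M. Maggioni. Computing Fréchet means on unknown submanifolds of Riemannian manifolds. arXiv:2610.22592.
- [Nas56] J. Nash. The imbedding problem for Riemannian manifolds. *Ann. of Math.* 63, 1956.
- [Pal60] R. S. Palais. Extending diffeomorphisms. *Proc. Amer. Math. Soc.* 11, 1960.
- [Sul06] J. M. Sullivan. Curves of finite total curvature. arXiv:math/0606007.
- [TSL00] J. B. Tenenbaum, V. de Silva, J. C. Langford. A global geometric framework for nonlinear dimensionality reduction. *Science* 290, 2000.
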